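# Limits of observable asymptotics for Cox regression models with standard Gaussian designs and covariate-dependent censoring: a cavity approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the signal strength of a Cox model, and the overlap and Mean Squared Error of a fit, can be inferred from $n$ subjects with $p=\lfloor\zeta n\rfloor$ standard Gaussian covariates. Censoring is uninformative, but may depend on the covariates. We exhibit a family of models, with bounded signal strength and a known base hazard that vanishes during an initial period, in which arbitrarily weak dependence changes the rate. With a constant censoring hazard, the signal strength is estimable at rate $n^{-1/2}$. With weak dependence and any sufficiently large fixed $\zeta$, the minimax error lies between $n^{-C\log\log\zeta/\log\zeta}$ and $n^{-c/\log\zeta}$. The lower bound extends to the Mean Squared Error of every elastic net fit and to the overlap of the ridge fit. The upper bound holds for unknown base hazard and arbitrary uninformative censoring, if the signal strength lies in $[1/2,2]$ and the event probability is bounded below. The lower bound comes from a censoring mechanism that hides a hierarchy of directions, and from a rigorous cavity estimate of their replica overlaps.

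## 1. Introduction

In Cox regression [1] with a fixed number of covariates, the censoring mechanism need not be modelled. The parametric rate only requires censoring and event times to be independent given the covariates.

When $p$ is proportional to $n$, the Regularized Maximum Partial Likelihood Estimator (RMPLE) is no longer consistent, and is described by a few order parameters. Massa and Coolen [2] derived these by the replica method for Gaussian designs, and proposed estimators of them that use only the data. Their model allows a covariate-dependent censoring law. In their Replica Symmetric equations, however, the outcome depends on a single projection of the covariates, and in their simulations censoring is independent of the covariates. The signal strength estimator of [3] also assumes such independence.

The rigorous results closest to this programme also use a single projection: Bellec's observable adjustments [4], and the $\sqrt n$-consistent moment estimators for Generalized Linear Models of Chen, Liu and Mukherjee [5]. Here we determine how far the programme extends under the usual censoring assumption. There are two findings.

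**No polynomial rate holds for all $\zeta$.** For large fixed $\zeta$, every estimator of the signal strength has worst-case error at least $n^{-C\log\log\zeta/\log\zeta}$. The same is true for the Mean Squared Error of an elastic net fit and for the overlap of the ridge fit. In our example, the covariate law and the base hazard are known, and the base hazard has a delayed onset. The censoring hazard departs from a constant by an arbitrarily small fraction of the total exit rate.

The closest lower bounds known to us are those of Verzelen and Gassiat [6] and of Kong and Valiant [7]. They concern linear regression and rely on an unknown design covariance, which is not available here. Robins and Ritov [8] showed that an unknown selection mechanism is harmful when the outcome model is also unrestricted, whereas our event model is parametric. For a linear outcome and a selection probability with a single index and known link, Celentano and Wainwright [9] obtained consistent estimators of the mean in the proportional regime. We borrow the idea of matching moments along hidden directions from [7, 10], and the cavity method from spin glass theory [11].

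**The exponent is correct up to a factor $\log\log\zeta$.** For signal strength in $[1/2,2]$ and event probability bounded below, we estimate the signal strength with error $n^{-c/\log\zeta}$ under arbitrary uninformative censoring. The method also gives the overlap and Mean Squared Error of a fit computed on half of the sample. It combines polynomial approximation with U-statistics, as [7] did for linear systems, with a Taylor expansion in a Banach space as in [12], and with the pairwise exponential loss of [13].

## 2. Background and setting

We observe i.i.d. triples $(\mathbf X_i,T_i,\Delta_i)$, where $\mathbf X_i\sim\mathcal N(0,I_p/p)$, $T_i=\min(Y_i,C_i)$ and $\Delta_i=\mathbf 1[Y_i\le C_i]$. Given $\mathbf X_i$, the times $Y_i$ and $C_i$ are independent, and $Y_i$ has hazard
$$\lambda(t|\mathbf X_i)=\lambda_0(t)e^{\mathbf X_i'\beta_0}.$$
Throughout, $p=\lfloor\zeta n\rfloor$ with $\zeta\ge2$ fixed.

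Put $x=\sqrt p\,\mathbf X$ and $b_0=\beta_0/\sqrt p$. For a fit $\hat\beta$, put $\hat b=\hat\beta/\sqrt p$. The signal strength, overlap and Mean Squared Error of [2] are
$$\theta_0=|b_0|,\qquad w_n=\hat b\cdot b_0/\theta_0,\qquad \mathrm{MSE}_n=|\hat b-b_0|^2 .$$

**Nearly independent censoring.** For $0\le\kappa\le1/2$, let $\mathcal C(\kappa)$ be the class of models with $1/2\le\theta_0\le2$ and $\lambda_0(t)=\mathbf 1[t\ge1]$, in which follow-up ends at time $2$ and the censoring hazard satisfies
$$1-\kappa\le\lambda_C(t|\mathbf X)\le1+\kappa+\kappa\lambda(t|\mathbf X),\qquad 0\le t<2 .$$
In $\mathcal C(0)$, censoring does not depend on the covariates. In all these classes, $P(\Delta=1)$ exceeds a positive absolute constant.

**Fits.** A *fit* is any function of the data with $|\hat b|\le n$. For large $n$ this includes the elastic net RMPLE with any fixed nonzero penalty. Indeed, comparing its objective with the value at zero bounds its penalty by $n\log n$.

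## 3. Minimax accuracy of the order parameters

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Put $\epsilon_\zeta=C_0\log\log\zeta/\log\zeta$. Let $0<\kappa\le1/2$, $\zeta\ge\zeta_0(\kappa)$ and $n\ge n_0(\kappa,\zeta)$. Then every fit and every statistic $S$ satisfy
$$\sup_{\mathcal C(\kappa)}\mathbb E(S-\theta_0)^2\ge n^{-2\epsilon_\zeta},\qquad \sup_{\mathcal C(\kappa)}\mathbb E(S-\mathrm{MSE}_n)^2\ge n^{-2\epsilon_\zeta},$$
$$\sup_{\mathcal C(\kappa)}\mathbb E(S-w_n)^2\ge n^{-2\epsilon_\zeta}\inf_{\mathcal C(\kappa)}\mathbb E\,w_n^2-n^{-6}.$$

The last bound must involve the size of $w_n$, since the zero fit has known overlap.

**Corollary 2.** Let $\hat\beta$ be the RMPLE with penalty $\eta|\beta|^2/2$, $\eta>0$, computed on all subjects or on the first half. For $0<\kappa\le1/2$, $\zeta\ge\zeta_0(\kappa,\eta)$ and large $n$, every statistic $S$ satisfies
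$$\sup_{\mathcal C(\kappa)}\mathbb E(S-w_n)^2\ge n^{-4\epsilon_\zeta}.$$

**Theorem 3.**

(a) Consider all models with $1/2\le\theta_0\le2$ and $P(\Delta=1)\ge\pi_0>0$, with unknown base hazard and unknown censoring law. Uniformly over them, $\theta_0$ can be estimated with root mean squared error at most $Cn^{-c/\log\zeta}$, where $C,c>0$ depend only on $\pi_0$.

(b) Over $\mathcal C(0)$, the error can be made at most $C\sqrt{\zeta/n}$.

In both cases, if the fit uses only the first half of the subjects, then $w_n$ and $\mathrm{MSE}_n$ can be estimated, conditionally on that half, with the same error bound multiplied by $1+|\hat b|$.

Part (b) is the standard moment method [5, 7], included for comparison. For every $\kappa\in(0,1/2]$, Theorems 1 and 3(a) show that the minimax exponent for $\theta_0$ is $(\log\zeta)^{-1+o(1)}$ as $\zeta\to\infty$.

### 3.1. Interpretation

In our example $b_0=\sum_{j\le k}a_ju_j$, with unknown orthonormal directions $u_j$ and $k\approx\frac14\log n$. The coefficients decay slowly, roughly as $e^{-\varepsilon j}$ with $\varepsilon$ small.

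Give the projection $z_j=u_j\cdot x$ the weight $j$. We choose the censoring so that $z_j$ is nearly uncorrelated with every polynomial of weight below $j$, both among subjects at risk and among subjects who fail. Learning $u_j$ then requires products of earlier projections, each of which is only partly known. The overlap of two posterior samples of $u_j$ therefore decays like $e^{-j}$, much faster than $a_j$.

The last direction thus has an appreciable effect on the hazard but is almost invisible. A further change of the censoring along it conceals a change of $b_0$.

The proofs are in the appendices and use no replica ansatz.

## 4. Conclusion

For large $\zeta$, parametric accuracy for the order parameters requires more than uninformative censoring, even with an exactly Gaussian design. This does not contradict [2], whose equations concern a single projection. It limits every extension of those estimators to general censoring.

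Our threshold $\zeta_0$ is very large, and we make no claim for moderate values such as $\zeta=2$. The construction uses a period in which subjects can drop out but cannot fail. It does not cover base hazards bounded away from zero at the origin. We also do not know whether the factor $\log\log\zeta$ is necessary.

## Appendix A. Construction of the censoring mechanism

In Appendices A–C, $C$ and $c$ are positive absolute constants. We take $\zeta$ large in terms of $\kappa$, and then $n$ large. Set
$$J=\lfloor\tfrac12\log\zeta\rfloor,\qquad \varepsilon=10^5\frac{\log J}{J},\qquad k=\lfloor\tfrac14\log n\rfloor,\qquad \delta=n^{-100\varepsilon}.$$

Let $z\sim\mathcal N(0,I_k)$, and expand functions in orthonormal Hermite polynomials as $f=\sum_\gamma f_\gamma H_\gamma$. Define the weight $\omega(\gamma)=\sum_i i\gamma_i$ and the norms
$$\|f\|^2=\sum_\gamma f_\gamma^2,\qquad \|f\|_*^2=\sum_\gamma e^{-\omega(\gamma)}f_\gamma^2 .$$
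The raising operators $\partial_i^*=z_i-\partial_i$ satisfy $\partial_i\partial_i^*=\partial_i^*\partial_i+1$, and operators with different indices commute. For $|\alpha|\le100$,
$$\begin{gathered}
\|\partial^{*\alpha}f\|_*\le Ce^{-\omega(\alpha)/2}\|f\|,\qquad \|\partial_i^*\partial_if\|_*\le Ce^{-i/2}\|f\|,\\
\|\partial_i\partial^{*\alpha}f\|_*\le Ce^{-(\omega(\alpha)-i\mathbf 1[\alpha_i>0])/2}\|f\| .
\end{gathered}\tag{A1}$$
Indeed, each operator sends the $H_\gamma$ to zero or to multiples of distinct Hermite polynomials, with factors polynomial in $|\gamma|$. The weight of the image exceeds the displayed weight by at least $|\gamma|-1$, which absorbs these factors.

### A.1. A cubic identity

In one variable, a polynomial that equals $0$ and $1$ to order $j$ at two points needs degree $2j-1$. Losing this factor of two at each level would destroy the hierarchy. Variables of different weights remove the loss.

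**Lemma 4.** Let $j\ge4$ and $B=\lceil j/2\rceil$. There is an identity in $t_1,\dots,t_B$,
$$1=\sum_\alpha c_{j,\alpha}\big[t^\alpha+(1-t)^\alpha\big],\qquad \sum_\alpha|c_{j,\alpha}|\le Cj^2,$$
in which every $\alpha$ has $|\alpha|\le3$ and $2B\le\omega(\alpha)\le2B+2$.

*Proof.* Put $\sigma_a=2t_a-1$, and let $V$ be the span of the permitted brackets. It contains $1+\sigma_B^2$. It also contains
$$N(a,b,c)=1+\sigma_a\sigma_b+\sigma_a\sigma_c+\sigma_b\sigma_c$$
whenever $1\le a,b,c\le B$ and $2B\le a+b+c\le2B+2$.

Fix $1\le a<B$ and put $d_a=\sigma_{a+1}-\sigma_a$. For $B-a\le b<B$, take $c=2B-a-b$. The mixed difference of $N$ in its first two arguments gives $d_ad_b\in V$. Summing over $b$ gives $d_a(\sigma_B-\sigma_{B-a})\in V$. Also,
$$N(a+1,B,B-a)-N(a,B,B-a)=d_a(\sigma_B+\sigma_{B-a})\in V.$$
Hence $d_a\sigma_B\in V$, and summing over $a$ gives $\sigma_B^2-\sigma_1\sigma_B\in V$.

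Finally, $N(1,B,B)-(1+\sigma_B^2)=2\sigma_1\sigma_B\in V$. So $\sigma_B^2\in V$, and $1\in V$. We used $O(B^2)$ brackets with bounded coefficients. ∎

Put $F_j(t)=\sum_\alpha c_{j,\alpha}t^\alpha$, so that $1-F_j(t)=F_j(1-t)$. Choose
$$a_1=1,\qquad a_j=\exp\Big[-\varepsilon\Big(j-\frac{\sqrt{Jj}}{20}+\frac J{400}\Big)\Big]\quad(2\le j\le k).$$
Then
$$a_j\le\max(j,J)^{-100}\quad(j\ge2),\qquad a_j/a^\alpha\le j^{-1000}\quad(j>J,\ c_{j,\alpha}\ne0).\tag{A2}$$
The first bound follows from $\sqrt{Jj}/20\le j/2+J/800$. For the second, $\sum_i\alpha_i\sqrt i\ge\omega(\alpha)/\sqrt B\ge\sqrt{2j}$, so
$$\log\frac{a^\alpha}{a_j}\ge\varepsilon\Big(\frac{\sqrt{Jj}}{50}-\frac J{200}-3\Big)\ge\frac{\varepsilon\sqrt{Jj}}{100}\ge1000\log j .$$

### A.2. Models and likelihoods

Call a vector $a\in\mathbb R^k$ and a smooth function $h(z,\Lambda)$, $\Lambda\ge0$, *admissible* if:

- $0.9\le a_1\le1.1$, $\sum_{i\ge2}a_i^2\le10^{-4}$, and $|a_i|\le2i^{-2}$;
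- $h-1$ and its partial derivatives up to order two are bounded by $\kappa/4$;
- those of these derivatives that involve $z_i$ are also bounded by $i^{-2}$.

Write
$$y=a\cdot z,\qquad \Lambda=se^y,\qquad g(\Lambda)=e^{-(1+\kappa/2)\Lambda},\qquad m=g\,h.$$
We regard $m$ as a function of $(s,z)$. The derivative $\partial_i$ is taken at fixed $s$, so it acts as $\partial/\partial z_i+a_i\Lambda\,\partial/\partial\Lambda$.

Let the event hazard be $\mathbf 1[t\ge1]e^y$. Prescribe the probability of being at risk at time $t$ as
$$e^{-t}\big(1-t+t\,h(z,0)\big)\quad(t\le1),\qquad e^{-t}m\quad(t=1+s\le2).$$
The corresponding censoring hazards are
$$1-\frac{h-1}{1-t+th}\qquad\text{and}\qquad 1+e^y\Big(\frac\kappa2-\frac{\partial_\Lambda h}h\Big).$$
They satisfy the bounds defining $\mathcal C(\kappa)$.

The likelihood $L(o|z)$ of the outcome $o=(T,\Delta)$ is as follows.

| Outcome | Likelihood |
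|---|---|
| censored at $t<1$ | $e^{-t}\big(2-t-(1-t)m_{s=0}\big)$ |
| event at $t=1+s$ | $e^{-t}e^ym$ |
| censored at $t=1+s<2$ | $e^{-t}(m-\partial_sm-e^ym)$ |
| censored at $2$ | $e^{-2}m_{s=1}$ |

The reference measure $\mu$ is Lebesgue measure in the first three rows and a unit atom in the last, so it has mass $4$. Squared norms of likelihoods include integration over $\mu$. Admissibility gives
$$0<L\le C(1+e^y),\qquad |\partial_iL|\le Ci^{-2}(1+e^y)^2L,\qquad L\ge c\ \text{ if }|y|\le1 .\tag{A3}$$

**Proposition 5.** Let $a$ be the vector of Section A.1. For each $a'$ with $|a'-a|\le\delta$ there is an admissible pair $(a',h')$ whose likelihood $L_{a'}$ satisfies
$$\|\partial_iL_{a'}\|_*\le Ci^{-2}e^{(J-i)/2}\quad(1\le i\le k),\tag{A4}$$
$$\|L_{a'}-L_a\|_*\le n^{-12}.\tag{A5}$$

### A.3. Proof for $a'=a$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi^{(d)}|\le C^d(d!)^2$. Define
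$$\chi_j=\chi(\Lambda/j^2)\prod_{i\le j}\chi(z_i/j),\qquad B_j=\partial_j^*-\partial_j-a_j,$$
$$D_j=\partial_j^*\partial_j+a_jF_j(\partial^*/a)B_j .$$
Here $F_j(\partial^*/a)$ means that $t_i$ is replaced by $\partial_i^*/a_i$. Starting from $m_J=g$, set
$$m_j=m_{j-1}-\chi_jD_jm_{j-1}\qquad(J<j\le k).$$
Put $h_j=m_j/g$ and $h=h_k$. The function $h_j$ depends only on $z_1,\dots,z_j$ and $\Lambda$.

**Size of the corrections.** Let $[f]_R$ be the supremum of $|\partial^df|/(R^d(d!)^2)$ over all points, all $d\ge0$, and all partial derivatives of order $d$ in $(z,\Lambda)$. For $R\ge1$,
$$[f_1f_2]_R\le3[f_1]_R[f_2]_R,\qquad [\partial f]_{R+1/4}\le CR^3[f]_R .$$
The first inequality is Leibniz's rule. The second follows by maximizing $R(d+1)^2(R/(R+1/4))^d$ over $d$. Both also hold on subsets, and $[\chi_j]_j\le1$.

On the support of $\chi_j$ we have $\Lambda\le2j^2$ and $|z_i|\le2j$ for $i\le j$. There, each first-order factor of $D_j$, conjugated by $g$, maps $[\cdot]_R$ to $[\cdot]_{R+1/4}$ with norm at most $Cj^5$, for $R\le j$. Each term has at most four such factors. Moreover $\partial_jm_{j-1}=a_j\Lambda\partial_\Lambda m_{j-1}$ carries the factor $a_j$. Lemma 4 and (A2) give
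$$[h_j-h_{j-1}]_j\le j^{-50}[h_{j-1}]_{j-1},\qquad\text{hence}\qquad [h_j]_j\le2 .\tag{A6}$$
Only corrections with $j\ge i$ depend explicitly on $z_i$. Summing (A6) therefore shows that $(a,h)$ is admissible, with a factor two to spare in the bounds on $h$.

By (A6), a product of $d$ operators among $\partial_i,\partial_i^*,\partial_s$, applied to $m_j$, is bounded for $0\le s\le1$ by
$$C_d\,j^d(1+e^y)^de^{-\Lambda/2}\prod(1+|z_i|),\tag{A7}$$
where the last product has at most $d$ factors. In particular, its $L^4$ norm is at most $C_dj^d$.

**Cancellation.** We have
$$\partial_j^*\partial_j+a_jB_j=(\partial_j^*-a_j)(\partial_j+a_j),$$
$$e^y(\partial_i^*-a_i)=\partial_i^*e^y,\qquad e^y(\partial_i+a_i)=\partial_ie^y .$$
Together with $1-F_j(t)=F_j(1-t)$, these give the operator identity
$$e^yD_j=\partial_j^*\partial_j\,e^y-a_jF_j(-\partial^*/a)\,e^yB_j .$$
So the same correction has the same form for subjects at risk and for subjects who fail. Also, $\partial_s$ commutes with $D_j$.

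Let $f_j$ be any one of $m_j$, $\partial_sm_j$ and $e^ym_j$. We obtain
$$f_j=(1-\partial_j^*\partial_j)f_{j-1}+\sum_{\alpha:\,c_{j,\alpha}\neq0}\partial^{*\alpha}\varphi_{j,\alpha}+E_j ,$$
where $E_j$ is the error caused by the cutoff. Uniformly in $s\in[0,1]$, (A2) and (A7) give
$$\|\partial_jf_{j-1}\|+\sum_\alpha\|\varphi_{j,\alpha}\|\le Cj^{-90},\qquad \|E_j\|\le Ce^{-cj^2}.$$
For the last bound, $E_j$ vanishes unless $\Lambda\ge j^2$ or $|z_i|\ge j$ for some $i\le j$.

Every $\alpha$ in the sum has $\omega(\alpha)\ge j$. If $\alpha_i>0$, then also $\omega(\alpha)-i\ge i$. Since $\partial_i(1-\partial_i^*\partial_i)=-\partial_i^*\partial_i\partial_i$, (A1) yields, for $J<i<j$,
$$\|\partial_if_i\|_*\le Ce^{-i/2}i^{-90},\qquad \|\partial_i(f_j-f_{j-1})\|_*\le Ce^{-i/2}j^{-90}.$$
Summing over $j$ and using the table proves (A4) for $i>J$. For $i\le J$, (A4) follows from (A3).

### A.4. Proof for general $a'$

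Put $y'=a'\cdot z$, $\Lambda'=se^{y'}$ and $\rho=e^{y-y'}$. Let $G(t)$ be the multiple of $\int_0^tu^{99}(1-u)^{99}du$ with $G(1)=1$. Then $t^{100}$ divides $G$, and $(1-t)^{100}$ divides $1-G$. With $m=m_k$, define
$$m^\#=m+G(\partial_k^*/a_k')\big[(\rho-1)m\big],$$
$$h'=h(z,\Lambda')+\chi_k(z,\Lambda')\Big(\frac{m^\#}{g(\Lambda')}-h(z,\Lambda')\Big),\qquad m'=g(\Lambda')h' .$$
Since $a_k\ge J^{-250}n^{-\varepsilon/4}$, we have $a_k'/a_k\to1$ and $\delta a_k^{-199}k^C\le n^{-40\varepsilon}$.

On the support of the cutoff, $\rho-1$ and its derivatives of bounded order are $O(\delta k^2)$. Moreover,
$$m/g(\Lambda')=e^{-(1+\kappa/2)(\rho-1)\Lambda'}h(z,\rho\Lambda').$$
By (A6), $h'-h(z,\Lambda')$ and its derivatives up to order two in $(z,\Lambda')$ are $O(n^{-40\varepsilon})$. Hence $(a',h')$ is admissible.

Next,
$$e^{y'}m^\#-e^ym=e^{y'}(G-1)(\partial_k^*/a_k')\big[(\rho-1)m\big],$$
and $e^{y'}(1-\partial_k^*/a_k')=-(\partial_k^*/a_k')e^{y'}$. So each of
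$$m^\#-m,\qquad \partial_s(m^\#-m),\qquad e^{y'}m^\#-e^ym$$
has the form $(\partial_k^*)^{100}\varphi$. By (A7) and $\|\rho-1\|_{L^8}\le C\delta$, we have $\|\varphi\|\le C\delta a_k^{-199}k^C\le1$.

Replacing $m^\#$ by $m'$ changes these functions only where some $|z_i|\ge k$, or where $\Lambda'\ge k^2$ and $\Lambda\ge k^2/2$. The change has norm at most $Ce^{-ck^2}$. Thus (A1) gives
$$\|L_{a'}-L_a\|_*\le Ce^{-50k},\qquad \|\partial_i(L_{a'}-L_a)\|_*\le Ce^{-49k}.$$
These imply (A5) and (A4). ∎

## Appendix B. Cavity bound on the replica overlaps

Choose disjoint coordinate blocks of sizes $p_j=\lfloor p/(2j^2)\rfloor$, $j\le k$. Let $U=(u_1,\dots,u_k)$ consist of independent uniform unit vectors, one in each block. A subject with covariates $x$ has $z_j=u_j\cdot x$. The likelihood $L_{a'}$ then defines a model in $\mathcal C(\kappa)$ with $b_0=\sum_ja_j'u_j$.

In this appendix, each subject may be assigned a different likelihood from Proposition 5. Let $\langle\cdot\rangle$ denote the posterior average over $U$. For two independent posterior samples, put $q_j=u_j\cdot u_j'$ and
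$$M(\alpha)=\mathbb E\langle q^\alpha\rangle=\mathbb E\big|\langle u^{\otimes\alpha}\rangle\big|^2\ge0,\qquad u^{\otimes\alpha}=\bigotimes_ju_j^{\otimes\alpha_j}.$$
By Jensen's inequality, removing a subject can only decrease $M(\alpha)$. Put $A=\lfloor n^{1/4}\rfloor$.

**Proposition 6.** For all $\alpha$, $M(\alpha)\le e^{-\omega(\alpha)}+e^{-A/4}$.

### B.1. A preliminary bound

Fix $j$. For each subject, let $\bar L$ be the Gaussian average of its likelihood over $z_j$, and put $Q=(1-j^{-2})\bar L+j^{-2}/4$. The Gaussian Poincaré inequality and (A3) give $\|L-\bar L\|\le Cj^{-2}$. Hence
$$\mathbb E_z\int\frac{(L-Q)^2}{Q}\,d\mu\le Cj^{-2}.$$
So the joint law of $U$ and the data has a density with second moment at most $e^{Cn/j^2}$ relative to the law with likelihoods $Q$.

Under the latter law, $u_j$ is independent of the data. Its overlap with any unit vector drawn using only the data exceeds $1/10$ in modulus with probability at most $2e^{-p_j/200}$.

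Under the true law, the truth and one posterior sample are distributed as two posterior samples. By Cauchy–Schwarz, $P(|q_j|>1/10)\le2e^{-p_j/800}$ for large $\zeta$. Therefore
$$M(\alpha)\le10^{-|\alpha|}+e^{-\sqrt n}.\tag{B1}$$

### B.2. The predictive likelihood

Remove one subject, with covariates $x$ and likelihood $L=L_{a'}$. Let $\langle\cdot\rangle_0$ be the posterior given the others. We claim that, outside an event of probability $Ce^{-cn}$ determined by $x$ and the other subjects,
$$\langle L(o|z)\rangle_0\ge1/W(x)\ \text{ for all }o,\qquad\text{where }\ \mathbb E_xW^8\le C.\tag{B2}$$
The function $W$ depends on the other subjects.

Within block 1, let $\Pi$ project orthogonally to their covariates. Its rank is $d=p_1-n+1$. The posterior is invariant under rotations of $\Pi u_1$.

Call $U$ *good* if $|u_1-\Pi u_1|\le10^{-2}$. The true $U$ is independent of the covariates, so it is good with probability at least $1-e^{-cn}$. We may thus assume that good $U$ have posterior mass at least $1/2$. We may also assume $|\Pi x|^2/d\in[1/2,2]$.

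Write $a'\cdot z=a_1'(\Pi u_1)\cdot x+\xi$. For fixed good $U$, $\xi$ is a centred Gaussian function of $x$ with variance at most $3\cdot10^{-4}$. Put $S(x)=\langle\xi^2\mid\text{good}\rangle_0$. Jensen's inequality gives $\mathbb E_xe^{128S}\le C$, so we may assume $S\le d/100$.

Under a uniform rotation of $\Pi u_1$, the term $a_1'(\Pi u_1)\cdot x$ is a constant in $[1/2,3]$ times a coordinate of a uniform point on the sphere of radius $\sqrt d$. That coordinate has density at least $ce^{-t^2}$ for $t^2\le d/2$.

At least half of the good posterior mass has $\xi^2\le2S$. Therefore $|a'\cdot z|\le1$ has posterior probability at least $ce^{-16S}$. By (A3), (B2) holds with $W=Ce^{16S}$.

### B.3. Adding one subject

For a function $f(o,z)$, put $\Phi(o,x)=\langle f(o,z)u^{\otimes\alpha}\rangle_0$. Let $\Phi_\gamma$ be the contribution of the term $f_\gamma H_\gamma$. Since
$$\mathbb E_xH_\gamma(z)H_{\gamma'}(z')=\mathbf 1[\gamma=\gamma']\,q^\gamma,$$
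the $\Phi_\gamma$ are orthogonal. Each lies in the Gaussian chaos of degree $|\gamma|$, and
$$\mathbb E\int|\Phi_\gamma|^2d\mu\le\|f_\gamma\|^2M(\alpha+\gamma).\tag{B3}$$

Suppose $f=\varphi L$, with $\|f\|\le C$ and $\mathbb E\varphi^4\le C$ under the model. Evaluate $\varphi$ at the removed subject and put $\mathcal V_\alpha(\varphi)=\mathbb E|\langle\varphi\,u^{\otimes\alpha}\rangle|^2$. We claim that
$$\mathcal V_\alpha(\varphi)\le C\sum_{|\gamma|\le A}3^{|\gamma|}\|f_\gamma\|^2M(\alpha+\gamma)+Ce^{-A}.\tag{B4}$$

The event that (B2) fails or $W>e^A$ has probability at most $Ce^{-8A}$. By Cauchy–Schwarz it contributes at most $Ce^{-4A}$.

On its complement, Bayes' formula expresses the contribution as the expectation of $\int|\Phi|^2/\langle L\rangle_0\,d\mu$. Splitting $\Phi$ at degree $A$, this is at most
$$2\,\mathbb E\int W|\Phi_{\le A}|^2d\mu+2e^A\,\mathbb E\int|\Phi_{>A}|^2d\mu .$$
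The second term is at most $Ce^{-A}$ by (B1) and (B3).

For the first term, use Gaussian hypercontractivity [14]: a function with chaos components $\phi_d$ satisfies $\|\phi\|_4^2\le\sum_d3^d\|\phi_d\|_2^2$. Applying it to each coordinate of $\Phi_{\le A}$, after $\mathbb E_xW\phi^2\le\|W\|_2\|\phi\|_4^2$, proves (B4).

### B.4. Closing the recursion

On the $j$th sphere, the tangent field $u_j'-q_ju_j$ has divergence $-(p_j-1)q_j$. Let $\psi_{ij}$ be $\partial_j\log L$ evaluated at subject $i$. Integration by parts gives
$$(p_j-1+\alpha_j)M(\alpha+e_j)=\alpha_jM(\alpha-e_j)+\sum_{i=1}^n\mathbb E\big\langle q^\alpha\psi_{ij}(z_{ij}'-q_jz_{ij})\big\rangle.\tag{B5}$$
By Cauchy–Schwarz, the $i$th summand has modulus at most
$$j^{-2}\sqrt{\mathcal V_\alpha(j^2\psi_{ij})\,\mathcal V_\alpha(z_{ij})}+j^{-2}\sqrt{\mathcal V_{\alpha+e_j}(j^2z_{ij}\psi_{ij})\,M(\alpha+e_j)} .$$
By (A3), (B4) applies to all three functions.

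Put $r_j=e^{-j}/3$, and define
$$\Xi=\max_{|\alpha|\le2A}3^{|\alpha|}\big(M(\alpha)-r^\alpha\big)_+,\qquad V(\alpha)=r^\alpha+3^{-|\alpha|}\big(\Xi+e^{-A/2}\big).$$
For $|\alpha|\le A/4$, (B4) gives
$$\mathcal V_\alpha(\varphi)\le Cr^\alpha\|f\|_*^2+C3^{-|\alpha|}\big(\Xi+e^{-A/2}\big).$$
By (A4), (A1) and $z_j=\partial_j+\partial_j^*$, both $\|j^2\partial_jL\|_*^2$ and $\|z_jL\|_*^2$ are at most $Ce^Jr_j$. Also, $M(\alpha-e_j)\le r_j^{-2}V(\alpha+e_j)$.

Inserting these bounds in (B5) gives, for $|\alpha|+1\le A/4$,
$$M(\alpha+e_j)\le C\Big(\frac{Ae^{2k}}{p_j}+\frac{ne^J}{j^2p_j}\Big)V(\alpha+e_j)\le\tfrac12V(\alpha+e_j).$$
Here the first ratio tends to zero, and the second is $O(\zeta^{-1/2})$.

For $A/4<|\alpha|\le2A$, (B1) gives $3^{|\alpha|}M(\alpha)\le e^{-A/4}$. Since $M(0)=1$, it follows that
$$\Xi\le\max\big\{(\Xi+e^{-A/2})/2,\ e^{-A/4}\big\}.$$
Hence $\Xi\le e^{-A/4}$. This proves Proposition 6 for $|\alpha|\le2A$, and (B1) covers the remaining $\alpha$. ∎

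## Appendix C. Proof of the lower bounds

### C.1. Proof of Theorem 1

Let $\mathbb E_{a'}$ average over $U$ and over data generated with $L_{a'}$. Consider
$$\Psi=\sum_{|\alpha|\le2}c_\alpha(\text{data})\cdot u^{\otimes\alpha},\qquad |c_\alpha|\le Cn^4.$$
Replace $L_a$ by $L_{a'}$ one subject at a time. At each step, the other subjects and their posterior have the same law before and after the replacement.

Apply (B3) with $f=L_{a'}-L_a$, and then Proposition 6. One step changes the expectation of $\Psi$ by at most $Ck^2n^4(\|f\|_*+e^{-A/8})$. By (A5),
$$|\mathbb E_{a'}\Psi-\mathbb E_a\Psi|\le n^{-6}.\tag{C1}$$

We may clip $S$ to $[-(n+2)^2,(n+2)^2]$. For fixed $a'$, each of the three targets is affine in $U$, because $|b_0|=|a'|$. Its squared estimation error is therefore of the form $\Psi$. By (C1), the risks at different $a'$ can all be computed under $\mathbb E_a$, at a cost of $n^{-6}$.

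**Signal strength.** Take $a$ and $(1+\delta/2)a$. The targets differ by at least $\delta/2$, so the two squared errors sum to at least $\delta^2/8$.

**Mean Squared Error.** Take $a$ and $(1\pm\delta/2)a$. The second difference of the three targets is $\delta^2|a|^2/2$, whatever the fit. The three squared errors therefore sum to at least $c\delta^4$.

**Overlap.** Choose $a^\perp\perp a$ with $|a^\perp|=|a|$. Take $a$ and $\cos(\delta/2)a\pm\sin(\delta/2)a^\perp$. If $w_n$ is the target at $a$, the second difference is $-2(1-\cos(\delta/2))w_n$. The squared errors sum to at least $c\delta^4w_n^2$.

A supremum over $\mathcal C(\kappa)$ is at least each of these averages. Finally, $\delta^4=n^{-400\varepsilon}$ and $\varepsilon\le C\log\log\zeta/\log\zeta$. ∎

### C.2. Proof of Corollary 2

The classes increase with $\kappa$, so we may take $\kappa$ small in terms of $\eta$. It suffices to show that $w_n$ exceeds a positive constant with probability tending to one, uniformly over the class. We treat the full sample; the half sample is identical.

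Let $\mathbf X$ be the design matrix, $K=\mathbf X\mathbf X'$, and
$$\ell(h)=\sum_i\Delta_i\Big[\log\sum_{j:\,T_j\ge T_i}e^{h_j}-h_i\Big].$$
Then $\hat\beta=\mathbf X'f/\eta$, where $f=-\nabla\ell(Kf/\eta)$. Let $f^0$ be the unique solution of $f^0=-\nabla\ell(f^0/\eta)$. It depends only on the outcomes.

With probability tending to one, $\|K-I\|\le C\zeta^{-1/2}$ [15], at least $cn$ subjects fail, and at least $cn$ are censored at time $2$. Monotonicity of $\nabla\ell$ then gives
$$|f^0|\le|\nabla\ell(0)|\le C\sqrt n,\qquad |f-f^0|\le C\sqrt{n/\zeta}.$$

Every coordinate of $f^0$ is at most one. By symmetry, the subjects censored at time $2$ share one value, which must be at least $-C$. So on each risk set, the probability weights $\pi_{ij}\propto e^{f_j^0/\eta}$ give these subjects mass at least $c_\eta>0$. With $y=\mathbf X\beta_0$,
$$y\cdot f^0=\sum_i\Delta_i\sum_j\pi_{ij}(y_i-y_j).$$

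When $\kappa=0$, the density of $y_i$ given the outcome $(1+s,\Delta)$ is proportional to
$$\exp\big(-y^2/(2\theta_0^2)+\Delta y-se^y\big).$$
Its mean decreases in $s$, and rises by at least $c$ when $\Delta$ goes from $0$ to $1$.

In $\mathcal C(\kappa)$ the likelihood changes by a factor $1+O(\kappa(1+e^y))$. These means therefore change by $O(\kappa)$, and the conditional variances stay bounded. Given the outcomes, $y\cdot f^0$ has mean at least $(c_\eta'-C\kappa)n$ and variance $O(n)$.

Since $|y|\le3\sqrt n$ with probability tending to one, $y\cdot f\ge c_\eta'n/2$ for small $\kappa$ and large $\zeta$. As $w_n=y\cdot f/(\eta p\theta_0)$, the claim follows. ∎

## Appendix D. Proof of Theorem 3

It suffices to estimate $H(b_0)$ from the second half of the sample, for $H(b)=b\cdot b$ and for $H(b)=e\cdot b$ with $e$ a given unit vector. Taking $e=\hat b/|\hat b|$ and clipping to the known ranges then gives all three targets.

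### D.1. A population problem without nuisance functions

In part (a), constants may depend on $\pi_0$. Form $N=\lfloor n/4\rfloor$ disjoint pairs of subjects. For a pair, put
$$I=\Delta_1\mathbf 1[T_1<T_2],\qquad d=(x_2-x_1)/2,\qquad \xi(b)=Ie^{d\cdot b},\qquad R=\mathbb E\xi .$$
Conditional independence makes $P(I=1|x_1,x_2)$ equal to $e^{x_1\cdot b_0}$ times a symmetric function of $(x_1,x_2)$. Hence $\nabla R(b_0)=0$.

Also $P(I=1)\ge\pi_0^2/2$. For a unit vector $e$ and $|b|\le2$, the event $\{|d\cdot e|<t\}\cup\{d\cdot b<-1/t\}$ has probability below $\pi_0^2/4$ when $t$ is a small constant. So $\nabla^2R(b)\succeq cI_p$ for $|b|\le2$.

### D.2. Polynomial approximation

Let $\mathfrak B$ be the space of bounded holomorphic functions on $\{b\in\mathbb C^p:|b|<3\}$, with the supremum norm. Both $R$ and $R_0(b)=b\cdot b/2$ have norm at most $C$.

For $t\in[0,1]$, let $b(t)$ be the real minimizer of $R_t=R_0+t(R-R_0)$. Comparison with $b_0$ gives $|b(t)|\le|b_0|$. The Hessian of $R_t$ there is at least $cI_p$.

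Cauchy's estimates bound derivatives in operator norm independently of $p$. By the contraction mapping theorem, the critical point is therefore a holomorphic function of the loss on a $\mathfrak B$-ball of radius $c$ around each $R_t$. This has two consequences.

- The path $b(t)$ extends holomorphically, bounded by $3$, to a fixed convex neighbourhood $\Omega\subset\mathbb C$ of $[0,1]$.
- The $j$th Taylor coefficient of $H(b(t))$ at zero is $P_j(R-R_0,\dots,R-R_0)$. Here $P_j$ is a symmetric $j$-linear form on $\mathfrak B$ that does not depend on the model. Cauchy's estimate and polarization give $\|P_j\|\le C^j$.

Let $\phi$ map the unit disc conformally onto $\Omega$, with $\phi(0)=0$. Truncate the Taylor series of $H\circ b\circ\phi$ at order $l$, and evaluate it at $\phi^{-1}(1)$. This gives known constants $|c_{jl}|\le C^l$ such that
$$\Big|H(b_0)-\sum_{j=1}^lc_{jl}P_j(R-R_0,\dots,R-R_0)\Big|\le Ce^{-cl}.\tag{D1}$$

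### D.3. Variance

Estimate the $j$th term without bias by the U-statistic with kernel $P_j(\xi_1-R_0,\dots,\xi_j-R_0)$. By Hoeffding's decomposition, its variance is
$$\sum_{s=1}^j\binom js^2\binom Ns^{-1}\sigma_s^2,\qquad \sigma_s^2=\mathbb E|Q(\xi_1-R,\dots,\xi_s-R)|^2 .$$
Here $Q$ is $P_j$ with $j-s$ arguments fixed at $R-R_0$, so $\|Q\|\le C^j$.

Let $(v_i)$ be a real orthonormal basis of the centred square-integrable functions of $(I,d)$, and put $f_i=\mathbb E[\xi v_i]\in\mathfrak B$. By Parseval's identity,
$$\sigma_s^2=\sum_{i_1,\dots,i_s}|Q(f_{i_1},\dots,f_{i_s})|^2.$$
By Cauchy–Schwarz, $\|\sum_it_if_i\|\le C$ whenever $\sum_i|t_i|^2\le1$.

Restrict the indices to a finite set, and put $Z=\sum_ig_if_i$ with independent standard complex Gaussians $g_i$. Wick's formula gives
$$(s-1)!\sum|Q(f_{i_1},\dots,f_{i_s})|^2=\mathbb E\sum_i|Q(f_i,Z,\dots,Z)|^2\le C^j\,\mathbb E\|Z\|^{2s-2}.$$
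The Gaussian process $Z$ satisfies $\mathbb E|Z(b)|^2\le C$ and $\mathbb E|Z(b)-Z(b')|^2\le C|b-b'|^2$. Dudley's entropy bound [15] gives $\mathbb E\|Z\|\le C\sqrt p$. Gaussian concentration then gives $\mathbb E\|Z\|^{2s-2}\le(C(p+s))^{s-1}$.

Letting the finite set grow, we obtain $s!\,\sigma_s^2\le C^jp^{s-1}$. For $j\le N/2$, the variance is thus at most $(C\zeta)^j/n$.

Together with (D1), the real part of the estimator has root mean squared error at most
$$Ce^{-cl}+(C\zeta)^{l/2}n^{-1/2}.$$
Choosing $l=\lfloor\log n/(2\log(C\zeta))\rfloor$ proves (a).

### D.4. Constant censoring hazard

In $\mathcal C(0)$, the function $\pi(y)=P(\Delta=1\mid x\cdot b_0=y)$ is known, and has a bounded positive derivative. With $Z_0\sim\mathcal N(0,1)$,
$$\mathbb E[\Delta x]=\Gamma(\theta_0)\,b_0/\theta_0,\qquad \Gamma(\theta)=\mathbb E[Z_0\pi(\theta Z_0)].$$
Both $\Gamma$ and $\Gamma'(\theta)=\mathbb E[Z_0^2\pi'(\theta Z_0)]$ are bounded below by positive constants on $[1/2,2]$.

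The U-statistic with kernel $\Delta_1\Delta_2\,x_1\cdot x_2$ has mean $\Gamma(\theta_0)^2$ and variance at most $C(1/n+p/n^2)$. The sample mean of $\Delta\,e\cdot x$ has mean $\Gamma(\theta_0)\,e\cdot b_0/\theta_0$ and variance at most $C/n$. Clipping and inverting $\Gamma$ proves (b). ∎
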